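\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\al}{\alpha}
\newcommand{\e}{\varepsilon}
\newcommand{\f}{\varphi}
\newcommand{\s}{\sigma}
\newcommand{\re}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\pa}{\partial}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\jap}[1]{\langle #1 \rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Proj}{Proj}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{One-layer neural networks with trainable biases:\\
gradient descent attains the optimal adaptive rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study one-hidden-layer networks of width $N$ on an interval. The activation is a fundamental solution
of a second-order operator, such as ReLU or FReX. The target is piecewise smooth, with finitely many jumps,
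kinks, power-type cusps and inflection points. Weights and biases are trained simultaneously by projected
gradient descent on the $L^2$ squared loss, with a small learning rate for the biases.
We prove that, from equally spaced or uniformly random biases, the loss falls to $O(N^{-4})$ in polynomially
many steps. This is the optimal order of free-knot approximation, whereas equally spaced fixed biases give only
$N^{-1}$ in the presence of a jump. The proof rests on a gradient inequality whose constants do not depend on the width.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

This paper concerns the training of the biases $b_j$ in the network
\begin{equation}\label{eq-net}
g(x)=\frac1N\sum_{j=1}^{N-1}w_jZ(x-b_j)+c_1u_1(x)+c_2u_2(x),\quad x\in I=[0,1].
\end{equation}
Here $Z$ is a fundamental solution of a second-order operator $H$, and $u_1,u_2$ span the kernel of $H$.
The main examples are $\mathrm{ReLU}(x)=\max(0,x)$ and $\mathrm{FReX}(x)=e^{-|x|}$.

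Maci\`a and Nakamura \cite{MN} analyzed such networks with fixed biases $b_j=j/N$, for which the learning
process is linear. They conjectured that fundamental solutions of second-order operators give networks with good
representability and convergence. They also reported that learned biases look roughly uniform in experiments,
and suggested that little may be lost by fixing them. We examine both points when the biases are trained.

Approximation theory shows what is at stake. Well-placed biases give a squared error $O(N^{-4})$ even for
functions with jumps or cusps \cite{DeVore}. Equally spaced biases give at best $N^{-1}$ for a jump, and
$N^{-2\al-1}$ for a cusp $|x-s|^\al$. But the loss is not convex in the biases, and it has bad critical points.
The question is whether gradient descent finds a good placement.

Our main result, Theorem~\ref{t-main}, says that it does when the biases learn slowly. For every bounded
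piecewise analytic target with algebraic singularities, and more generally for the targets of
Section~\ref{ss-targets}, the loss reaches
\[
\norm{f-g}^2\le KN^{-4}
\]
in polynomially many steps. The algorithm is told nothing about the singularities. It differs from plain
gradient descent only by a projection which keeps the biases at least $N^{-7}$ apart. For targets in $C^{1/2}$
the projection can be omitted, at the price of a smaller learning rate (Theorem~\ref{t-plain}).
Moreover, the optimal order is reached while the biases are still close to the uniform grid in mean square.
So the biases can look uniform even though fixing them would multiply the loss by a factor of order $N^3$.

The proof uses two observations. First, wherever the biases lie on a sufficiently fine mesh, the least squares
residual $r$ satisfies $\sum_J\sup_J|r|^{1/2}\le C$, where $J$ runs over the intervals between consecutive biases.
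Hence a loss much larger than $N^{-4}$ is carried by a small fraction of these intervals.
Second, since $Z$ is a fundamental solution, moving the biases amounts to deforming the variable $x$,
and an identity of virial type shows that contracting those few intervals lowers the loss in fixed proportion.
Together these give the gradient inequality of Section~\ref{s-ineq}. In Section~\ref{s-dyn} we deduce that the
trajectory reaches the level $KN^{-4}$ before it can travel far enough to meet a bad critical point.

We now describe the closest earlier work. Welper \cite{Welper} showed that one-dimensional networks have
unfavorable critical points, and that under a local resolution condition all critical points satisfy optimal
adaptive bounds on subdomains where the target is convex or concave. That result concerns critical points;
here we also have to control the trajectory, and the error across inflection points and singularities.
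Marion and Berthier \cite{MB} introduced slowly learning biases as a way to prove convergence at finite width,
for piecewise constant targets and steep sigmoidal activations. We use their idea.
Gentile and Welper \cite{GW} obtained approximation rates for trained networks in the linearized regime, which
are below the best possible ones. Magueresse and Badia \cite{Badia} optimize free knots under a minimal mesh size
constraint like ours, and obtain global convergence under a directional convexity assumption.
Optimal or nearly optimal orders have been observed numerically with a modified loss \cite{Appella} and with
Newton steps and added neurons \cite{Cai}. Attracting suboptimal minima in which neurons merge are constructed
in \cite{Huang}. To our knowledge, the free-knot rate for singular targets has not been proved before for gradient
descent on the squared loss. Among classical tools, we use the elimination of linear parameters \cite{GP},
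the diagonal dominance of the Gram matrix of hat functions \cite{Ciesielski}, and the \L ojasiewicz--Kurdyka
method for bounding the length of a trajectory \cite{Kurdyka}.

%%%%%%%%%%%%%%%%%%%%%%%
\section{The model with trainable biases}

\subsection{Definition of the network}

Let $H=(\frac{d}{dx}-\lambda_1)(\frac{d}{dx}-\lambda_2)$ with $\lambda_1,\lambda_2\in\re$, and let
$HZ=\gamma\delta$ with $\gamma\ne0$. For ReLU and leaky ReLU we have $\lambda_1=\lambda_2=0$, and for FReX
we have $\lambda_1=-\lambda_2=1$. On $[-1,1]$, $Z$ is Lipschitz and $Z'$ has bounded variation.

We always set $b_0=0$ and $b_N=1$, and we write
\begin{align*}
\B&=\{b\in\re^{N-1}\mid b_j>b_{j-1},\ j=1,\dots,N\},\\
\B_\mu&=\{b\in\re^{N-1}\mid b_j-b_{j-1}\ge\mu,\ j=1,\dots,N\}.
\end{align*}
The intervals $[b_{j-1},b_j]$ are called \emph{cells}. The uniform grid is $t=(j/N)_{j=1}^{N-1}$.
As in \cite{MN}, we give $\re^{N-1}$ the inner product $v\cdot w=\frac1N\sum v_jw_j$, with norm $|\cdot|_N$.
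For $\f=(w,c_1,c_2)$ we set $\norm{\f}^2=|w|_N^2+c_1^2+c_2^2$, and we denote the function \eqref{eq-net} by $T_b\f$.

\subsection{Loss function and learning procedure}

Fix a positive density $p\in C^1(I)$, for instance $p=1$. For functions, $\jap{\cdot,\cdot}$ and $\norm{\cdot}$
refer to $L^2(I,p\,dx)$, and a subscript $J$ restricts the integral to $J$. There is $M$, independent of
$N$ and $b$, with $\norm{T_b}\le M$. The loss is
\[
L(\f,b)=\norm{f-T_b\f}^2,
\]
and the learning procedure is
\begin{equation}\label{eq-gd}
\begin{aligned}
\f^{n+1}&=\f^n+2\e T_{b^n}^*(f-T_{b^n}\f^n),\\
b^{n+1}&=\Proj_\mu\bigl(b^n-\eta\nabla_bL(\f^n,b^n)\bigr).
\end{aligned}
\end{equation}
Here $\Proj_\mu$ is the nearest point projection onto the convex set $\B_\mu$. Gradients refer to the inner
products above, so that
\begin{equation}\label{eq-gradb}
(\nabla_bL)_j=N\frac{\pa L}{\pa b_j}=2w_j\jap{f-T_b\f,Z'(\cdot-b_j)}.
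\end{equation}
For bounded $f$ this is locally Lipschitz in $(\f,b)$, because $b_j\mapsto Z'(\cdot-b_j)$ is Lipschitz into $L^1(I)$.

For $b\in\B$ the operator $T_b$ is injective, since $(T_b\f)'$ jumps by $\gamma w_j/N$ at $b_j$.
The optimal weights $\f^*(b)=(T_b^*T_b)^{-1}T_b^*f$ are locally Lipschitz in $b$. We set
$E(b)=L(\f^*(b),b)$. Then
\begin{equation}\label{eq-pyth}
L(\f,b)=E(b)+\norm{T_b(\f-\f^*(b))}^2.
\end{equation}
It follows that $E\in C^1(\B)$ and $\nabla E(b)=(\nabla_bL)(\f^*(b),b)$. We write $\pa_jE=\pa E/\pa b_j$.

\subsection{Target functions and the main theorem}\label{ss-targets}

We call a bounded function $f$ \emph{admissible} if there is a finite set $\Sigma\supset\{0,1\}$ such that
$f\in C^3(I\setminus\Sigma)$ and, on each component of $I\setminus\Sigma$, the function $\s=Hf$ has one of the
following properties. Either $\s\equiv0$, or $\s$ has no zeros and, as $x$ tends to either endpoint $s$ of the component,
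\begin{equation}\label{eq-adm}
|x-s|^{2-\al}\s(x)\ \text{has a finite nonzero limit},\qquad \frac{(x-s)\s'(x)}{\s(x)}\to\al-2,
\end{equation}
for some $\al>0$, $\al\ne1$. The \emph{exponent} $\al$ may depend on $s$ and on the side of $s$.
No continuity is required at the points of $\Sigma$.

For example, suppose $f$ is bounded and analytic off a finite set containing $0$ and $1$, and has a convergent
Puiseux expansion on each side of each point of this set. Then $f$ is admissible: we add the isolated zeros of $\s$ to $\Sigma$.
This includes all piecewise polynomials and all bounded semialgebraic functions.

\begin{thm}\label{t-main}
There is an absolute constant $A\ge1$ with the following property. Let $f$ be admissible, $0<\e\le1/(2M^2)$ and $\Delta>0$.
Then there exist $K,N_0,\Delta_0>0$ such that, if
\begin{gather*}
N\ge N_0,\quad 0<\mu\le N^{-7},\quad 0<\eta\le\mu^A,\\
b^0\in\B_\mu,\quad |b^0-t|_N\le\Delta_0,\quad \norm{\f^0}\le N,
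\end{gather*}
the iteration \eqref{eq-gd} satisfies, for some $n_*\le N^4/\eta$,
\begin{align*}
L(\f^n,b^n)&\le KN^{-4}&&\text{for all }n\ge n_*,\\
|b^n-t|_N&\le\Delta&&\text{for all }n\le n_*.
\end{align*}
\end{thm}

With $\mu=N^{-7}$ and $\eta=\mu^A$, the number of steps is polynomial in $N$. One may take $\f^0=0$ and $b^0=t$.
One may also take for $b^0$ the ordered values of $N-1$ independent uniform random variables.
Indeed, the expectation of $|b^0-t|_N^2$ is then at most $1/N$, and the probability that $b^0\notin\B_\mu$ is at most $N^2\mu$.
So the hypotheses hold with probability $1-O(1/N)$.

Below, $C$ and $c$ denote positive constants which depend only on $f,p,Z,u_1,u_2$ and $\e$.

\subsection{Reduction to the ReLU activation}\label{ss-red}

Let $u(x)=e^{\lambda_1x}$, and let $y$ be the increasing diffeomorphism of $I$ whose derivative is proportional to
$e^{(\lambda_2-\lambda_1)x}$. For any function $U$ we have
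\[
H\bigl(u\cdot(U\circ y)\bigr)=u\,(y')^2\,(U''\circ y).
\]
Hence the range of $T_b$ consists of the functions $u\cdot(U\circ y)$, where $U$ is continuous and piecewise affine
with knots $y(b_j)$. Define $\tilde f$ and $\tilde p$ by $f=u\cdot(\tilde f\circ y)$ and $\tilde p\circ y=pu^2/y'$.
Then $\tilde f$ is admissible for $d^2/dy^2$, with the same exponents, and
\begin{equation}\label{eq-red}
E(b)=\tilde E(y(b_1),\dots,y(b_{N-1})),
\end{equation}
where $\tilde E$ corresponds to ReLU, $\tilde f$ and $\tilde p$. Estimates on $E$ can therefore be proved for ReLU.

%%%%%%%%%%%%%%%%%%%%%%%
\section{A gradient inequality independent of the width}\label{s-ineq}

\begin{thm}\label{t-ineq}
Let $f$ be admissible. There are $\ell,\kappa\in(0,1)$ and $C_0>0$, independent of $N$, with the following property.
Let $b\in\B$ and $E=E(b)>0$, and suppose that
\begin{equation}\label{eq-spread}
\text{every open subinterval of $I$ of length $\ell$ contains more than $C_0E^{-1/4}$ biases.}
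\end{equation}
Then $E\le1$, and there is $v\in\re^{N-1}$ such that, with $v_0=v_N=0$,
\begin{itemize}
\item[\rm(i)] $\nabla E(b)\cdot v=\sum_jv_j\pa_jE(b)\ge E$;
\item[\rm(ii)] $v_j-v_{j-1}\le C_0(b_j-b_{j-1})$ for $j=1,\dots,N$;
\item[\rm(iii)] $|v|_N\le C_0\,\omega(E)$, where $\omega(E)=(N^4E)^{-1/8}+E^\kappa$.
\end{itemize}
\end{thm}

In particular $|\nabla E|_N\ge E/(C_0\omega(E))$. This is useful because $\int\omega(E)\,dE/E$, taken from
$KN^{-4}$ to a small number, is small for large $K$, uniformly in $N$. Property (ii) will take care of the projection.

It suffices to treat ReLU. Indeed, if $\tilde v$ is the vector for $\tilde E$ in \eqref{eq-red}, then (ii) implies
$|\tilde v_j|\le C_0$, and $v_j=\tilde v_j/y'(b_j)$ satisfies (i)--(iii) after a change of $\ell$ and $C_0$.
So in this section $H=d^2/dx^2$ and $\s=f''$.

\subsection{Estimates on the residual}

Let $\mathfrak X_b$ be the space of continuous functions which are affine on each cell. Let $\Lambda_0,\dots,\Lambda_N$
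be its basis of hat functions, and let $\Pi\xi=\sum\xi(b_j)\Lambda_j$ be the interpolation operator.
Let $g$ be the orthogonal projection of $f$ onto $\mathfrak X_b$, and set
\[
r=f-g,\qquad \psi=f-\Pi f,\qquad d(x)=\dist(x,\Sigma).
\]
Thus $r\perp\mathfrak X_b$ and $E=\norm r^2=\jap{r,f}$. If $a_j$ is the jump of $g'$ at $b_j$, then \eqref{eq-gradb} gives
\begin{equation}\label{eq-dE}
\pa_jE=2a_j\jap{r,1_{x>b_j}}.
\end{equation}
For any function $v$ on $I$, the function $(\Pi v)g'-\sum_j v(b_j)a_j1_{x>b_j}$ has no jumps, so it belongs to $\mathfrak X_b$. Hence
\begin{equation}\label{eq-var}
\sum_{j=1}^{N-1}v(b_j)\pa_jE=2\jap{r,(\Pi v)g'}.
\end{equation}

We use three elementary facts. On components where $\s\not\equiv0$, \eqref{eq-adm} gives
\begin{equation}\label{eq-logder}
|\s'/\s|\le C/d.
\end{equation}
If $J=[x_0,x_1]$ is contained in a cell and avoids $\Sigma$, then
\begin{equation}\label{eq-lower}
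\norm r_J\ge c\,|J|^{5/2}\min_J|\s|,
\end{equation}
as one sees by integrating $r$ against the second derivative of $(x-x_0)^2(x_1-x)^2$. Finally, if $\xi$ is $C^2$ on a cell $J$, then
\begin{equation}\label{eq-green}
(\xi-\Pi\xi)(x)=-\int_JG_J(x,z)\xi''(z)dz,\qquad 0\le G_J(x,z)\le\dist(z,\pa J).
\end{equation}

We next describe $f$ near $s\in\Sigma$, using a coordinate in which $s=0$. Integrating \eqref{eq-adm} twice, we find
\[
f=q_\pm+f_\pm\quad\text{for small }\pm x>0,
\]
where $q_\pm$ is affine. If $\s\equiv0$ on the side considered, then $f_\pm\equiv0$ and we put $\al_\pm=2$.
Otherwise $\al_\pm$ is the exponent, and
\begin{equation}\label{eq-euler}
f_\pm=O(|x|^{\al_\pm}),\qquad xf_\pm'-\al_\pm f_\pm=o(|x|^{\al_\pm}).
\end{equation}
We extend $f_\pm$ by zero to the other side. For an interior point $s$, write $q_+-q_-=\beta_0+\beta_1x$.
The \emph{order} $\al_s$ is the smallest number in the following list:
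\[
0\ \text{ if }\beta_0\ne0;\qquad 1\ \text{ if }\beta_1\ne0;\qquad \al_\pm\ \text{ if }f_\pm\not\equiv0.
\]
If the list is empty, $f$ is affine near $s$ apart from its value at $s$, and we remove $s$ from $\Sigma$.

\begin{lem}\label{l-low}
The following hold for all $b\in\B$ and all $0<X\le c$.
\begin{itemize}
\item[\rm(a)] If $f_+\not\equiv0$ and $(X/2,X)$ contains at most one bias, then $X^{\al_++1/2}\le C\sqrt E$.
The same holds on the left side.
\item[\rm(b)] Let $s$ be an interior point. If $(-X,X)$ contains no bias, or if $\al_s=0$ and it contains at most one, then
$X^{\al_s+1/2}\le C\sqrt E$.
\end{itemize}
\end{lem}

\begin{proof}
Part (a) follows from \eqref{eq-lower}, and it implies (b) when $\al_s\notin\{0,1\}$. In the other two cases,
$X^{-\al_s}(f-q_-)(Xx)$ converges in $L^2(-1,1)$, as $X\to0$, to $\beta_1\max(0,x)$ or to $\beta_01_{x>0}$.
The first limit is not affine. It remains to see that $1_{x>0}$ is not an $L^2$ limit of continuous piecewise affine
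functions $g_i$ with a single knot $z_i$. By symmetry we may suppose $z_i\ge0$. Then $g_i\to0$ uniformly on $[-1,z_i]$.
This forces $z_i\to0$, so $g_i\to1$ uniformly on $[z_i,1]$, which is a contradiction at $z_i$.
\end{proof}

\begin{lem}\label{l-up}
There is $\ell_0>0$ such that, if all cells have length at most $\ell_0$, then
\begin{itemize}
\item[\rm(a)] $\norm\psi_J\le C\norm r_J$ for every cell $J$ which avoids $\Sigma$;
\item[\rm(b)] $\sum_J\sup_J|r|^{1/2}\le C$, where the sum is over all cells;
\item[\rm(c)] $E\le C\max_J|J|$, and $|\pa_jE|\le C$ for all $j$.
\end{itemize}
\end{lem}

\begin{proof}
(a) We may assume $\s\ne0$ on $J$. If $|J|\le\dist(J,\Sigma)$, then $\max_J|\s|\le C\min_J|\s|$ by \eqref{eq-logder},
and we compare \eqref{eq-green} with \eqref{eq-lower}. Otherwise, after a translation and a reflection, the nearest
point of $\Sigma$ is $0$ and $J=[x_0,x_1]$ with $0<x_0<x_1/2$. Then
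$|\psi|\le\int_0^{x_1}z|\s|dz\le Cx_1^{\al_+}$ on $J$, while $\norm r_{[x_1/2,x_1]}\ge cx_1^{\al_++1/2}$.

(b) Let $\underline\al\in(0,1)$ be smaller than all exponents, and let $W=d^{\underline\al/2-1}$. Then $W\in L^1(I)$ and
$|\s|\le CW^2$. Let $J$ avoid $\Sigma$ and let $z\in J$. On the interval with center $z$ and radius $\dist(z,\pa J)$
we have $W\ge W(z)/2$. Thus $\dist(z,\pa J)W(z)\le\int_JW$, and \eqref{eq-green} gives
$\sup_J|\psi|\le C(\int_JW)^2$. At most $2|\Sigma|$ cells meet $\Sigma$, and $\psi$ is bounded. Therefore
$\sum_j\Psi_j^{1/2}\le C$, where $\Psi_j$ is the supremum of $|\psi|$ on the support of $\Lambda_j$.

We have $r=\psi+\sum r_j\Lambda_j$ with $r_j=r(b_j)$. For small $\ell_0$, $p$ varies by a factor at most $4/3$ on the
support of each $\Lambda_i$. The equation $\jap{r,\Lambda_i}=0$ then yields
\[
|r_i|\le\tfrac23\max(|r_{i-1}|,|r_{i+1}|)+2\Psi_i,\qquad r_{-1}=r_{N+1}=0.
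\]
Given $j$, choose $i$ to maximize $(3/4)^{|i-j|}|r_i|$. Then $|r_{i\pm1}|\le\frac43|r_i|$, so $|r_i|\le18\Psi_i$. Hence
$|r_j|\le18\max_i(3/4)^{|i-j|}\Psi_i$. Taking square roots and summing, we obtain $\sum|r_j|^{1/2}\le C$, and (b) follows.

(c) The bound on $E$ follows from (b). By (b), $g$ is bounded, so $\int_J|g'|\le C$ for each cell.
Now apply \eqref{eq-var} with $v=\Lambda_j$.
\end{proof}

By \eqref{eq-red}, part (c) holds for all our activations.

\subsection{Construction of the deformation}

We begin the proof of Theorem~\ref{t-ineq}. Condition \eqref{eq-spread} is open in $b$, and the conclusion passes to
limits in $\B$. We may therefore assume that no bias lies in $\Sigma$.

Parameters are chosen in the following order. A number $k_0>0$, depending only on $f$ and $p$, is specified at the end of the proof.
Next we take a small $\theta>0$; constants $C$ do not depend on $\theta$, while constants $C_\theta$ may.
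Then we take a small $x_*>0$ such that, within distance $x_*$ of each point of $\Sigma$ and on each side where $\s\not\equiv0$,
\begin{equation}\label{eq-theta}
|x\s'/\s-(\al_\pm-2)|\le\theta,\qquad |xf_\pm'-\al_\pm f_\pm|\le\theta|x|^{\al_\pm}.
\end{equation}
Last, we take $\ell\le\ell_0$ small in terms of $\theta$ and $x_*$.

Let $\bar\al\ge2$ be an upper bound for the exponents, and set
\[
\kappa=1/(2\bar\al+2),\qquad d_0=E^\kappa.
\]
By \eqref{eq-spread} all cells have length at most $\ell$. So $E\le C\ell$, and $d_0$ is small with $\ell$. We claim that
\begin{equation}\label{eq-fine}
|J|\le\theta\dist(J,\Sigma)\quad\text{for each cell $J$ with $\dist(J,\Sigma)>d_0$ and $\s\not\equiv0$ on $J$.}
\end{equation}
Otherwise \eqref{eq-lower} and $|\s|\ge cd^{\bar\al-2}$ give $E\ge c\theta^5d_0^{2\bar\al+1}=c\theta^5E/d_0$, which is false for small $d_0$.

\medskip\noindent\textbf{Blocks.}
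Call a cell $J$ \emph{high} if $\sup_Jr^2>\theta E$. By Lemma~\ref{l-up}(b),
\begin{equation}\label{eq-high}
\#\{\text{high cells}\}\le C(\theta E)^{-1/4}.
\end{equation}
Call $J$ \emph{active} if it is high or $\dist(J,\Sigma)\le d_0$. A \emph{block} is a connected component of the union of the active cells.
If $C_0$ is large in terms of $\theta$, then by \eqref{eq-spread} and \eqref{eq-high} every open interval of length $\ell$
contains a cell which is not high. Hence every block has length at most $2(\ell+d_0)$.
Each point of $\Sigma$ lies in a block, and no block contains two such points.

On each block we define an increasing function $V$, with $V'\le C$, which vanishes at one point of the block. There are three types of blocks.

\smallskip\noindent\emph{Type 1: the block contains $s\in\Sigma$.} We use the coordinate in which $s=0$.
If $s$ is an endpoint of $I$, we set $V=x/\al_\pm$, with the sign of the side that is present.
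If $s$ is interior, let $x_\pm$ and $X_\pm$ be the distances from $s$ to the first and the second bias on the side $\pm$.
After a reflection we may assume $x_+\le x_-$. The second nearest bias is then at distance $\rho_2=\min(x_-,X_+)$. Set
\[
(\rho,k)=\begin{cases}(x_+,1/\al_s)&\text{if }\al_s>0,\\ (\rho_2,k_0)&\text{if }\al_s=0,\end{cases}
\qquad
R=\begin{cases}x_-&\text{if }x_-\le\rho/\theta,\\ \rho&\text{otherwise.}\end{cases}
\]
Thus $x_+\le\rho\le R\le\min(\rho/\theta,\ell)$. We define
\[
V(0)=0,\qquad V'=k\ \text{ for }|x|<R,\qquad V'=1/\al_\pm\ \text{ for }\pm x>R.
\]

\smallskip\noindent\emph{Type 2: the block avoids $\Sigma$, is at distance less than $x_*/2$ from some $s\in\Sigma$, and $\s\not\equiv0$ on it.}
Suppose it lies to the right of $s=0$. Let $z$ be its left end, and $\al=\al_+$. We set
\[
V(x)=\frac1\al\bigl(x-z^{\al/2}x^{1-\al/2}\bigr).
\]
Then $V'$ lies between $1/2$ and $1/\al$, and
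\begin{equation}\label{eq-ode}
2V'+(\al-2)V/x=1,\qquad |V|\le Cx,\qquad |V''|\le C/x.
\end{equation}
To the left of $s$ we use the odd reflection of this construction.

\smallskip\noindent\emph{Type 3: all other blocks.} We set $V=(x-z)/2$, where $z$ is the left end.

\medskip
We now define a continuous function $v$ on $I$. At the nodes which belong to a block, $v=V$. At the other nodes, $v=0$.
On the cells which meet $\Sigma$, called \emph{singular} cells, $v=V$. On all other cells $v$ is affine.
Note that $v=0$ on $\Sigma$. The vector in Theorem~\ref{t-ineq} is $v_j=v(b_j)$.

On a block $B$ we have $0\le v'\le C$ and $|v|\le C|B|$. On an inactive cell, $v\ge0$ at the left end and $v\le0$ at the right end.
This proves (ii).

If $v_j\ne0$, there are three possibilities: $b_j$ is an end of a high cell; or $d(b_j)\le d_0$, and then $|v_j|\le Cd_0$;
or $b_j$ is one of at most $2|\Sigma|$ further nodes. By \eqref{eq-high},
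\[
\sum_jv_j^2\le C_\theta E^{-1/4}+CNd_0^2.
\]
Dividing by $N$, we obtain (iii).

\subsection{Variation of the loss}

It remains to prove (i). Set
\[
\xi=vf'-f+(\Pi v-v)g',\qquad\text{so that}\qquad (\Pi v)g'=f-vr'+\xi.
\]
The function $\xi$ is bounded, is continuous at the biases, and has limits at $0$ and $1$. So $\Pi\xi$ is defined.
Since $r$ is bounded and $v=0$ on $\Sigma$, integration by parts on each component of $I\setminus\Sigma$ gives
$-2\jap{r,vr'}=\int(pv)'r^2$. Thus \eqref{eq-var} becomes the virial identity
\begin{equation}\label{eq-virial}
\sum_jv_j\pa_jE=2E+\int_Ip'v\,r^2+\int_Ip\,v'r^2+2\sum_J\jap{r,\xi-\Pi\xi}_J.
\end{equation}
The first integral is $O((\ell+d_0)E)=O(\theta E)$. In the second, the integrand is nonnegative on the blocks.

Let $J$ be a nonsingular cell. If $\s\equiv0$ on $J$, then $\xi=\Pi\xi$ there. Otherwise
\[
\xi''=m\s,\qquad m:=2v'+v\s'/\s-1.
\]
Since $\s$ has constant sign on $J$, \eqref{eq-green} gives $|\xi-\Pi\xi|\le|\psi|\sup_J|m|$. By Lemma~\ref{l-up}(a),
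\begin{equation}\label{eq-cell}
|\jap{r,\xi-\Pi\xi}_J|\le C\norm r_J^2\,\sup_J|m|.
\end{equation}
Below, $m$ is only considered on cells where $\s\not\equiv0$. We treat the cells in four groups.

\medskip\noindent\textbf{1. Inactive cells.}
Let $v_J$ be the sum of the values of $|v|$ at the ends of $J$. By \eqref{eq-logder} and \eqref{eq-fine},
$|v'|$ and $|m|$ are at most $C(1+v_J/|J|)$. Also $\norm r_J^2\le C\theta E|J|$. The contribution of these cells to the last two
terms of \eqref{eq-virial} is therefore at most
\[
C\theta E\sum_J(|J|+v_J)\le C\theta E
\]
in absolute value, because $|v|\le C|B|$ on each block $B$.

\medskip\noindent\textbf{2. Blocks of types 2 and 3.}
For type 2, \eqref{eq-fine} and \eqref{eq-ode} give $|v'-V'|\le C\theta$ and $|v-V|\le C\theta|x|$.
Hence $|m|\le C\theta$ by \eqref{eq-theta} and \eqref{eq-ode}. For type 3,
$|m|=|v\s'/\s|\le C(\ell+d_0)/x_*\le\theta$. By \eqref{eq-cell}, these cells contribute $O(\theta E)$ to the sum in \eqref{eq-virial}.

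\medskip\noindent\textbf{3. Nonsingular cells in a block of type 1.}
We consider the right side of $s=0$, assuming $f_+\not\equiv0$; the left side is treated in the same way. Write
$\al=\al_+$. For $x>0$,
\[
V=x/\al+k_+\chi,\qquad k_+=k-1/\al,\qquad \chi=\min(x,R).
\]
If $s$ is an endpoint of $I$, the terms containing $k_+$ are absent. We first show that, for $0<X\le c$,
\begin{equation}\label{eq-minor}
|k_+|(R/\theta)^\al X^{1/2}\le C\theta\sqrt E
\end{equation}
whenever $X\le2R/\theta$ or $(X/2,X)$ contains at most one bias. We may assume $k_+\ne0$, which implies $\al>\al_s$.
Lemma~\ref{l-low}(b) gives $\rho^{\al_s+1/2}\le C\sqrt E$. If $X\le2\theta^{-1/\al}R/\theta$, the left side of \eqref{eq-minor} is at most
\[
C_\theta\rho^{\al+1/2}\le C_\theta\ell^{\al-\al_s}\sqrt E\le\theta\sqrt E.
\]
Otherwise $X>2R/\theta$ and $(R/\theta)^\al\le\theta X^\al$, and Lemma~\ref{l-low}(a) applies. This proves \eqref{eq-minor}.

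Since $\chi$ is concave and nondecreasing with $\chi(0)=0$, both $(\Pi\chi)'$ and $\Pi\chi/x$ lie between $0$ and $\min(1,R/x)$ on the
cells under consideration. By \eqref{eq-theta},
\[
|m|\le C\theta+C|k_+|\min(1,R/x)\le C\theta+C|k_+|1_{x<R/\theta}.
\]
So \eqref{eq-green} gives $|\xi-\Pi\xi|\le C\theta|\psi|$, except on the cells which begin before $R/\theta$. There we must add
\[
C|k_+|\int_0^{R/\theta}z|\s(z)|dz\le C|k_+|(R/\theta)^\al.
\]
Let $X$ be the right end of the last such cell. Either $X\le2R/\theta$, or $(X/2,X)$ contains no bias.
By \eqref{eq-minor}, the added term has norm $O(\theta\sqrt E)$. Together with Lemma~\ref{l-up}(a), this shows that the
cells of this group contribute $O(\theta E)$ to the sum in \eqref{eq-virial}.

\medskip\noindent\textbf{4. Singular cells.}
Let $s=0$ be an interior point and $J=[-x_-,x_+]$. Subtracting an affine function from both $f$ and $g$ leaves $r$ unchanged, and
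changes $\xi$ by a function which is affine on $J$. So we may assume $q_-=0$. On $J$ we then have
$\xi=\xi_++\xi_-+\xi_1+\xi_2$, where
\[
\xi_\pm=Vf_\pm'-f_\pm,\qquad \xi_1=(\Pi V-V)g',\qquad \xi_2=\bigl(\beta_1(k-1)x-\beta_0\bigr)1_{x>0}.
\]
At an endpoint of $I$, the same subtraction leaves only $\xi_+$ or $\xi_-$, and the estimate of that term below applies unchanged.

Suppose a function $\zeta$ on $J$ vanishes for $x\le0$, and let $\Lambda$ be the hat function at $x_+$. The function
$1_J(\zeta-\Pi\zeta)+\zeta(x_+)\Lambda$ is supported in $[0,X_+]$ and bounded by $\sup_J|\zeta|$. Since $r\perp\Lambda$,
\begin{equation}\label{eq-shift}
|\jap{r,\zeta-\Pi\zeta}_J|\le CX_+^{1/2}\norm r_{[0,X_+]}\sup_J|\zeta|.
\end{equation}

\emph{The terms $\xi_\pm$.} Suppose $f_+\not\equiv0$. By \eqref{eq-euler} and \eqref{eq-theta}, in the notation of step 3,
\[
|\xi_+|\le C\bigl(\theta+|k_+|\min(1,R/x)\bigr)x^\al\le C\theta X_+^\al+C|k_+|(R/\theta)^\al,\quad 0<x\le x_+.
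\]
Now \eqref{eq-shift}, Lemma~\ref{l-low}(a) and \eqref{eq-minor}, with $X=X_+$, show that $\xi_+$ contributes $O(\theta E)$.
The same argument on the left side applies to $\xi_-$.

\emph{The term $\xi_1$.} It vanishes at the ends of $J$, so $\Pi\xi_1=0$. If $R=x_-$, then $V$ is linear on $J$ and $\xi_1=0$.
Otherwise $R=\rho<\theta x_-$. Then $|V-x/\al_-|\le C\rho$ on $J$, so $|\Pi V-V|\le C\theta x_-$.
Since $g$ is affine on $J$ and equals $f_--r$ for $x<0$, Lemma~\ref{l-low}(a) gives
\[
x_-\norm{g'}_J\le C\norm g_{[-x_-,0]}\le C\bigl(\norm{f_-}_{[-x_-,0]}+\sqrt E\bigr)\le C\sqrt E.
\]
Hence $\xi_1$ contributes $O(\theta E)$.

\emph{The term $\xi_2$.} Let $S=J$ if $x_-\le X_+$, and $S=[0,X_+]$ otherwise. Estimating directly in the first case and using
\eqref{eq-shift} in the second, we have
\begin{equation}\label{eq-xi2}
|\jap{r,\xi_2-\Pi\xi_2}_J|\le C\rho_2^{1/2}\norm r_S\,\sup_J|\xi_2|,
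\end{equation}
where $C$ depends only on $p$. If $\al_s\ge1$, then $\xi_2=0$. If $0<\al_s<1$, then $\sup_J|\xi_2|\le C\rho_2$, and
Lemma~\ref{l-low}(a), on a side with exponent $\al_s$, gives $\rho_2^{3/2}\le C\ell^{1-\al_s}\sqrt E$. The contribution is again $O(\theta E)$.

There remains the case of a jump, $\al_s=0$. Here $\rho=\rho_2\le CE\le d_0$ by Lemma~\ref{l-low}(b). So $S$ lies in the block and in $[-R,R]$,
and $v'=k_0$ on $S$. For small $\ell$ we have $\sup_J|\xi_2|\le2|\beta_0|$. Thus \eqref{eq-xi2} gives
\[
2|\jap{r,\xi_2-\Pi\xi_2}_J|\le2C_1\sqrt E\,\norm r_S\le\int_Sp\,v'r^2+\frac{C_1^2}{k_0}E,
\]
where $C_1\ge1$ is independent of $k_0$ and may be taken the same for all jumps. We choose $k_0=2|\Sigma|C_1^2$.
The integrals over the sets $S$ are absorbed by the part of $\int pv'r^2$ that comes from the blocks.

\medskip
Collecting all terms in \eqref{eq-virial}, we obtain
\[
\sum_jv_j\pa_jE\ge2E-\tfrac12E-C\theta E\ge E
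\]
for small $\theta$. This completes the proof of Theorem~\ref{t-ineq}.\qed

%%%%%%%%%%%%%%%%%%%%%%%
\section{Convergence of the learning dynamics}\label{s-dyn}

We now prove Theorem~\ref{t-main}, for a general activation. The letter $\Gamma$ denotes a quantity $\mu^{-a}$, where $a$ is an
absolute constant which may change from line to line and does not depend on $A$. Since $\mu\le N^{-7}$ and $N\ge N_0$,
it absorbs constants $C$ and fixed powers of $N$. We take $A$ so large that $\Gamma\eta^{1/2}\le\mu$ for each of the finitely many $\Gamma$ that occur.

\subsection{The weights follow the biases}

Set $z_n=\norm{\f^n-\f^*(b^n)}$ and $e_n=\eta|\nabla_bL(\f^n,b^n)-\nabla E(b^n)|_N$.

\begin{lem}\label{l-track}
On $\B_\mu$, $E$ and $\nabla E$ have Lipschitz constants at most $\Gamma$. The sequence $L(\f^n,b^n)$ is nonincreasing, and
\[
|b^{n+1}-b^n|_N\le\Gamma\eta,\qquad z_n\le\Gamma\exp(-n/\Gamma)+\Gamma\eta,\qquad \sum_{n\le N^4/\eta}e_n\le\Gamma\eta.
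\]
\end{lem}

\begin{proof}
Let $b\in\B_\mu$ and $g=T_b\f$. Since $Hg=0$ in each cell, we have $\sup|g'|\le C\mu^{-3/2}\norm g$.
The jumps of $g'$ are $\gamma w_j/N$, so $|w|_N\le\Gamma\norm g$. By \eqref{eq-net}, also $\norm\f\le\Gamma\norm g$. Thus $T_b^*T_b\ge1/\Gamma$.
Moreover $\norm{T_b-T_{b'}}\le C|b-b'|_N$. So $\f^*$ is bounded and Lipschitz on $\B_\mu$, with constants $\Gamma$.
By \eqref{eq-gradb}, the same is true of $\nabla_bL$ on any set $\{\norm\f\le\Gamma\}\times\B_\mu$. This proves the first assertion.

The first line of \eqref{eq-gd} reads
\[
\f^{n+1}-\f^*(b^n)=(1-2\e T_{b^n}^*T_{b^n})(\f^n-\f^*(b^n)).
\]
We have $z_0\le\Gamma$. As long as $z_n\le z_0+1$, we have $|b^{n+1}-b^n|_N\le\Gamma\eta$, and hence
$z_{n+1}\le(1-1/\Gamma_1)z_n+\Gamma_1\eta$ for one fixed $\Gamma_1$ of the above form. Since $\Gamma_1^2\eta\le1$, induction gives
\[
z_n\le(1-1/\Gamma_1)^nz_0+\Gamma_1^2\eta\quad\text{for all }n.
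\]
As $e_n\le\Gamma\eta z_n$, the three estimates follow.

Finally, let $X=\norm{\f^{n+1}-\f^n}$ and $Y=|b^{n+1}-b^n|_N$. The change of $\f$ lowers the loss by at least $X^2/(2\e)$, since $\e\le1/(2M^2)$.
The projection satisfies $\nabla_bL(\f^n,b^n)\cdot(b^{n+1}-b^n)\le-Y^2/\eta$. Therefore
\[
L(\f^{n+1},b^{n+1})-L(\f^n,b^n)\le-\frac{X^2}{2\e}-\frac{Y^2}\eta+\Gamma(X+Y)Y\le0.\qedhere
\]
\end{proof}

\subsection{One step of the biases}

Suppose $N\ge8/l$ and $|b-t|_N\le l^{3/2}/12$. Then
\begin{equation}\label{eq-count}
\text{every open subinterval of $I$ of length $l$ contains at least $lN/4$ biases.}
\end{equation}
Indeed, the middle half of the interval contains at least $3lN/8$ points $t_j$, and at most $lN/9$ indices satisfy $|b_j-t_j|\ge l/4$.

We may assume $\Delta\le\ell^{3/2}/12$. Let $E_*=K_1N^{-4}$, where $K_1>\max(1,(4C_0/\ell)^4)$ will be fixed below.

\begin{lem}\label{l-step}
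Let $b\in\B_\mu$, $|b-t|_N\le\Delta$ and $E=E(b)\ge E_*$. Set $b^+=\Proj_\mu(b-\eta\nabla E(b))$ and $G=|b-b^+|_N/\eta$. Then
\[
E(b^+)\le E-\tfrac12\eta G^2,\qquad G\ge\frac{E}{4C_0\,\omega(E)}.
\]
\end{lem}

\begin{proof}
The projection is characterized by
\begin{equation}\label{eq-vi}
\eta\nabla E(b)\cdot(b^+-b')\le(b-b^+)\cdot(b^+-b'),\quad b'\in\B_\mu.
\end{equation}
Taking $b'=b$ and using the Lipschitz bound on $\nabla E$, we obtain the first inequality.

By \eqref{eq-count} and the choice of $K_1$, condition \eqref{eq-spread} holds. Let $v$ be given by Theorem~\ref{t-ineq}, and take
\[
b'=(1-N\mu)(b-v/C_0)+N\mu\,t.
\]
By (ii), $b'\in\B_\mu$, and $b'$ is within $N\mu$ of $b-v/C_0$. By (iii) and $\omega(E)\ge N^{-1/2}$, we have $|b-b'|_N\le2\omega(E)$.
Lemma~\ref{l-up}(c) gives $|\nabla E(b)|_N\le CN$, and so $|b-b^+|_N\le CN\eta$. Hence, by (i),
\[
\nabla E(b)\cdot(b^+-b')\ge E/C_0-CN^2(\mu+\eta)\ge E/(2C_0).
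\]
On the other hand, the right side of \eqref{eq-vi} is at most $(b-b^+)\cdot(b-b')\le2\eta G\,\omega(E)$.
\end{proof}

\subsection{Length and duration of the trajectory}

\begin{proof}[Proof of Theorem~\ref{t-main}]
Write $E_n=E(b^n)$. Let $n_1$ be the first $n$ for which
\[
E_n<E_*,\quad\text{or}\quad|b^n-t|_N>\Delta,\quad\text{or}\quad n=\lfloor N^4/\eta\rfloor.
\]
For $n<n_1$, Lemma~\ref{l-step} applies to $b^n$; let $G_n$ be the corresponding value of $G$.
The projection does not increase distances, so $b^{n+1}$ is within $e_n$ of $(b^n)^+$. Therefore
\begin{equation}\label{eq-dec}
E_n-E_{n+1}\ge\tfrac12\eta G_n^2-\Gamma e_n,\qquad |b^{n+1}-b^n|_N\le\eta G_n+e_n.
\end{equation}
Consider
\[
\Omega(y)=\int_0^y\frac{\omega(\max(z,E_*))}{\max(z,E_*)}\,dz\le9K_1^{-1/8}+E_*^\kappa+y^\kappa/\kappa.
\]
This function is concave, and $0\le\Omega'\le\Gamma$. By \eqref{eq-dec} and Lemma~\ref{l-step},
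\[
\Omega(E_n)-\Omega(E_{n+1})\ge\frac{\omega(E_n)}{E_n}(E_n-E_{n+1})\ge c\eta G_n-\Gamma e_n.
\]
Summing and using Lemma~\ref{l-track}, we obtain
\[
\sum_{n<n_1}|b^{n+1}-b^n|_N\le C\,\Omega(E_0)+\Gamma\eta.
\]
By \eqref{eq-count} and Lemma~\ref{l-up}(c), $E_0\le C\Delta_0^{2/3}$ for large $N$. We take $K_1$ large, $\Delta_0\le\Delta/2$ small,
and then $N_0$ large, so that the right side is at most $\Delta/2$. Then $|b^n-t|_N\le\Delta$ for all $n\le n_1$.

Suppose that $E_{n_1}\ge E_*$. Then $n_1=\lfloor N^4/\eta\rfloor$. For $n<n_1$ we have $\omega(E_n)\le2$, so
\[
\frac1{E_{n+1}}-\frac1{E_n}\ge\frac{E_n-E_{n+1}}{E_n^2}\ge c\eta-\Gamma e_n.
\]
Summing gives $N^4/K_1\ge cN^4-1$, with $c$ independent of $K_1$. This is false for large $K_1$ and $N$. Hence $E_{n_1}<E_*$.

Set $n_*=\max(n_1,\lceil\eta^{-1/2}\rceil)$. If $n_*>n_1$, the biases travel a distance at most $\Gamma\eta^{1/2}$ during the first $n_*$ steps.
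In both cases, therefore, $|b^n-t|_N\le\Delta$ for $n\le n_*$, and $E_{n_*}\le E_*+\Gamma\eta^{1/2}$.
Lemma~\ref{l-track} gives $z_{n_*}\le\Gamma\eta^{1/2}$. By \eqref{eq-pyth}, $L(\f^{n_*},b^{n_*})\le2E_*$.
The loss is nonincreasing, so the theorem holds with $K=2K_1$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Several observations}

\subsection{Optimality, and the cost of fixed biases}

\begin{thm}\label{t-lower}
Let $f$ be admissible and let $N$ be large.
\begin{itemize}
\item[\rm(a)] If $\s\not\equiv0$ on $I\setminus\Sigma$, then $L(\f,b)\ge cN^{-4}$ for all weights and all biases.
\item[\rm(b)] $E(t)\ge cN^{-2\al-1}$ for every exponent $\al$ of $f$. If $f$ has a jump in $(0,1)$, then $E(t)\ge cN^{-1}$.
\end{itemize}
\end{thm}

\begin{proof}
We apply the change of variables of Section~\ref{ss-red}. For (a), fix an interval on which $|\s|\ge c$. The biases cut it into at most $N$ pieces $J$,
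and \eqref{eq-lower} holds for the difference between $f$ and any affine function on $J$. Thus $L\ge c\sum|J|^5\ge cN^{-4}$.
For (b), the transformed grid has spacing at least $c/N$, and we apply Lemma~\ref{l-low} with $X=c/(2N)$.
\end{proof}

By (a), the loss in Theorem~\ref{t-main} is within a constant factor of the global infimum, uniformly in the width, whenever $\s\not\equiv0$.
By (b), fixing the biases at $j/N$ costs a factor of order at least $N^2$ for $f(x)=\sqrt x$, and at least $N^3$ for a function with a jump.
Yet at step $n_*$ the trained biases are within $\Delta$ of the uniform grid in mean square, where $\Delta$ is as small as we wish
($K$ depends on $\Delta$). This agrees with the experimental observation in \cite{MN}. It also shows that a roughly uniform
distribution of learned biases does not by itself justify fixing them.

\subsection{Gradient descent without the projection}

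\begin{thm}\label{t-plain}
In Theorem~\ref{t-main}, suppose in addition that $f\in C^{1/2}(I)$. There is $C_2$, independent of $N$, with the following property.
If $h_0$ is the smallest cell length of $b^0$ and $\mu=h_0\exp(-C_2N^5)$, then the projection in \eqref{eq-gd} has no effect for $n<n_*$.
Consequently, for all sufficiently small $\eta$, plain gradient descent reaches $L\le KN^{-4}$ within $N^4/\eta$ steps.
\end{thm}

\begin{proof}
Set $F_j=-\pa_jE$ for $0<j<N$, and $F_0=F_N=0$.

\begin{lem}\label{l-gap}
If all cells have length at most $\ell_0$, then $F_{j+1}-F_j\ge-C(b_{j+1}-b_j)$.
\end{lem}

\begin{proof}
The $F_j$ are bounded. So the claim is unaffected when each $F_j$ is multiplied by the value at $b_j$ of a positive Lipschitz function.
By \eqref{eq-red} and \eqref{eq-dE}, it suffices to treat ReLU and to replace $F_j$ by $a_j\tau_j$, where
$\tau_j=p(b_j)^{-1}\int_0^{b_j}pr$. Note that $\tau_0=\tau_N=0$. Since $r\perp\mathfrak X_b$,
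\[
p(b_j)\tau_j=\jap{r,\Lambda_j}_{[b_{j-1},b_j]}=-\jap{r,\Lambda_j}_{[b_j,b_{j+1}]}.
\]
Let $h=b_{j+1}-b_j$, $h_-=b_j-b_{j-1}$ and $D=r_{j+1}-r_j$. Since $f\in C^{1/2}$ and $r$ is bounded,
\begin{equation}\label{eq-tau}
6\tau_j=h_-\bigl(r_{j-1}+2r_j+O(h_-^{1/2})\bigr)=-h\bigl(3r_j+D+O(h^{1/2})\bigr).
\end{equation}
Let $g_0'$ be the slope of $g$ on $[b_j,b_{j+1}]$, and let $g'_\pm$ be the slopes on the neighboring cells. Then
\[
a_{j+1}\tau_{j+1}-a_j\tau_j=-(\tau_j+\tau_{j+1})g_0'+\tau_jg_-'+\tau_{j+1}g_+',
\]
where a term is omitted if the corresponding cell does not exist. We have $hg_0'=-D+O(h^{1/2})$, and
\eqref{eq-tau} gives $6(\tau_j+\tau_{j+1})=h(D+O(h^{1/2}))$. So the first term on the right is at least $D^2/7-Ch$.

Next let $\nu=\tau_j/h_-$. Using $h_-g_-'=r_{j-1}-r_j+O(h_-^{1/2})$ and both equalities in \eqref{eq-tau}, we find
\[
\tau_jg_-'=\Bigl[6\nu^2+\nu\bigl(D+O(h^{1/2})\bigr)\Bigr]+\Bigl[\frac{6\nu^2h_-}h+O(|\nu|h_-^{1/2})\Bigr]\ge-\frac{D^2}{20}-Ch,
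\]
by completing the square in each bracket. By reflection, the same bound holds for $\tau_{j+1}g_+'$. Since $1/7>2/20$, the lemma follows.
\end{proof}

For $n<n_*$ we have $|b^n-t|_N\le\Delta$, so Lemma~\ref{l-gap} applies to $b^n$. Before projection, one step turns a cell of length $h$ into a cell of
length at least $(1-CN\eta)h-2\sqrt N\,e_n$. By induction and Lemma~\ref{l-track}, all these lengths are at least
\[
h_0\exp(-2CN^5)-\Gamma\eta\ge\mu
\]
if $C_2$ is large enough. So the projection has no effect.
\end{proof}

\subsection{Critical points}

Theorem~\ref{t-ineq} also describes the landscape. Let $(\f,b)$, with $b\in\B$, be a critical point of $L$, and suppose every open subinterval of
length $\ell$ contains at least $n\ge1$ biases. Then
\[
L(\f,b)\le C_0^4\,n^{-4},
\]
since otherwise (i) would contradict $\nabla E(b)=0$.

Some condition on the spread of the biases is needed, as is known from \cite{Welper,MB}. For instance, if $f$ is supported in one cell and is
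orthogonal to $u_1$ and $u_2$, then $(0,b)$ is a critical point with loss $\norm f^2$. Such an $f$ can be taken piecewise constant.
In particular, $\ell$ and $N_0$ cannot be chosen independently of the target while keeping any improvement over the initial loss.

%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and discussion}

For ReLU, FReX and the other fundamental solutions considered here, gradient descent with slowly learning biases achieves the order of
best free-knot approximation on piecewise smooth targets with power-type singularities. This confirms the conjecture of \cite{MN} in one
precise sense, in a setting where the training problem is not convex.

We end with some remarks.
\begin{itemize}
\item The structure of the activation enters through Section~\ref{ss-red} and \eqref{eq-var}. The network space has a local basis, and a displacement of the
biases acts as a deformation of the interval.
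\item The learning rate of the weights is independent of the width, but that of the biases is very small. We have not optimized $A$, and in
Theorem~\ref{t-plain} the rate is exponentially small in $N$. Comparable learning rates are not covered, and the experiments in \cite{MB,Appella}
suggest that training can fail in that regime.
\item We prove optimality up to a constant depending on $f$. We do not prove convergence to a global minimizer, and we do not obtain the sharp
constant of best approximation, which is known for smooth targets \cite{BS}.
\end{itemize}

It would be interesting to know whether Theorem~\ref{t-ineq} has analogues for fundamental solutions of higher order, and for several input variables.

\begin{thebibliography}{CDFH24}

\bibitem[AAB+24]{Appella}
S.~Appella, S.~Arridge, C.~Budd, T.~Deveney and L.~M. Kreusser.
Equidistribution-based training of free knot splines and ReLU neural networks. arXiv:2407.02153, 2024.

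\bibitem[BS78]{BS}
D.~L. Barrow and P.~W. Smith.
Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots.
\emph{Quart. Appl. Math.} 36 (1978), 293--304.

\bibitem[CDFH24]{Cai}
Z.~Cai, A.~Doktorova, R.~D. Falgout and C.~Herrera.
Efficient shallow Ritz method for 1D diffusion problems. arXiv:2404.17750, 2024.

\bibitem[Cie63]{Ciesielski}
Z.~Ciesielski. Properties of the orthonormal Franklin system. \emph{Studia Math.} 23 (1963), 141--157.

\bibitem[DeV98]{DeVore}
R.~A. DeVore. Nonlinear approximation. \emph{Acta Numerica} 7 (1998), 51--150.

\bibitem[GP73]{GP}
G.~H. Golub and V.~Pereyra.
The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate.
\emph{SIAM J. Numer. Anal.} 10 (1973), 413--432.

\bibitem[GW22]{GW}
R.~Gentile and G.~Welper.
Approximation results for gradient descent trained shallow neural networks in $1d$. arXiv:2209.08399, 2022.

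\bibitem[HPWL26]{Huang}
L.~Huang, L.~Pang, T.~Wang and J.~Lin.
Local attraction to every effective width in shallow ReLU regression. arXiv:2612.36301, 2026.

\bibitem[Kur98]{Kurdyka}
K.~Kurdyka. On gradients of functions definable in o-minimal structures.
\emph{Ann. Inst. Fourier} 48 (1998), 769--783.

\bibitem[MB23]{MB}
P.~Marion and R.~Berthier.
Leveraging the two-timescale regime to demonstrate convergence of neural networks. arXiv:2304.09576, 2023.

\bibitem[MB25]{Badia}
A.~Magueresse and S.~Badia.
Energy minimisation using overlapping tensor-product free-knot B-splines. arXiv:2508.17705, 2025.

\bibitem[MN26]{MN}
F.~Maci\`a and S.~Nakamura.
Mathematical analysis of one-layer neural network with fixed biases, a new activation function and other observations.
arXiv:2604.07715, 2026.

\bibitem[Wel24]{Welper}
G.~Welper. Nonlinear behaviour of critical points for a simple neural network.
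\emph{Transactions on Machine Learning Research}, 2024.

\end{thebibliography}
\end{document}
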